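\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Ano: One Potential is Enough for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ano optimizer moves along the sign of its momentum, by an amount proportional to the size of the current stochastic gradient. Its convergence theorem states that the smallest expected squared gradient norm among $K$ iterates is $\mathcal O(K^{-1/4}\log K)$. We give a short, elementary proof, in which three one-step inequalities add up to a single inequality that telescopes. The proof estimates no sign-mismatch probability and never solves the recursion for the momentum error. It uses only the five stated assumptions, whereas the original argument also needs the stochastic gradients to be bounded almost surely.
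\end{abstract}

\section{Introduction}

Optimizers that follow the sign of a momentum vector make progress when the momentum is close to the true gradient. Ano \citep{kegreisz2025} is a method of this kind, with a random step length in each coordinate: the magnitude of the stochastic gradient, divided by an adaptive denominator. A convergence proof must therefore show that wrong signs cost little and that large denominators do not stall the method.

\citet[Theorem~1]{kegreisz2025} treats the signs in several stages. A recursion for the momentum error is solved by an asymptotic induction. Chebyshev's inequality turns the solution into a mismatch probability, and Cauchy--Schwarz turns that probability back into an expected loss. The denominators are controlled through an almost sure bound $\tilde G$ on the stochastic gradients. This bound is not a hypothesis of the theorem and is declared local to Lemma~1 of that paper, but it enters the final estimate through Lemma~3. It excludes Gaussian noise, for example.

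We handle both issues with one potential function. The contributions are these:
\begin{itemize}
\item We prove the theorem by one telescoping sum, with explicit constants and no burn-in period.
\item We remove the reliance on $\tilde G$, so that the theorem holds as stated, for noise of bounded variance.
\item We show by an example that, in this generality, the one-step delay in the theorem's denominator cannot be dropped.
\end{itemize}

\section{Related Work}

We know of no proof for Ano other than the original one. Three neighboring lines of work supply ideas used here.

\paragraph{Sign-based methods.}
\citet{bernstein2018} analyze signSGD and Signum through the probability of a wrong sign. \citet{cutkosky2020} charge the loss of a normalized step directly to the momentum error, which they bound by unrolling its recursion. \citet{sun2023} and \citet{jiang2025} charge the loss of a signed step in the same way. Our sign inequality and our momentum recursion are standard in this literature. The methods just named have no second-moment denominator.

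\paragraph{Potentials for momentum.}
Adding the squared error of a gradient estimator to the objective is a known way to avoid solving the error recursion; see \citet{cutkosky2019} and \citet{ghadimi2020}. The first two terms of our potential come from this idea.

\paragraph{Adaptive denominators.}
An unbounded denominator is often removed at the end of a proof by H\"older's inequality, which bounds the $4/3$-moment of the gradient \citep{ward2019,zou2019,taniguchi2024}. Applied here, that step would give only $\tilde{\mathcal O}(K^{-1/6})$ for the second moment. \citet{wang2023} simplify the analysis of AdaGrad by telescoping the squared gradient \emph{divided} by the denominator, in order to control the correlation between the denominator and the current sample.

\paragraph{Discussion.}
The ingredient we add is a potential term in which the squared gradient is \emph{multiplied} by the denominator. Its closest relative known to us is the auxiliary function of \citet{wang2023}. With this term, the denominator is removed by the arithmetic--geometric mean inequality, at no cost in the rate.

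\section{Algorithm}
\label{sec:algorithm}

We study the iteration for which Theorem~1 of \citet[Appendix~C]{kegreisz2025} is stated. Fix $\varepsilon>0$, $\beta_2\in[\frac12,1)$ and $x_0\in\R^d$. Put $m_0=v_0=0$ and $\sign(0)=0$, so that the step with index $0$ leaves $x_1=x_0$. For $k\ge1$, given a stochastic gradient $g_k$ at $x_k$, each coordinate $i$ is updated by
\begin{align}
m_{k,i}&=\beta_{1,k}m_{k-1,i}+(1-\beta_{1,k})g_{k,i},\label{eq:m}\\
v_{k,i}&=\beta_2v_{k-1,i}-(1-\beta_2)\sign(v_{k-1,i}-g_{k,i}^2)\,g_{k,i}^2,\label{eq:v}\\
x_{k+1,i}&=x_{k,i}-\eta_k\frac{|g_{k,i}|}{D_{k,i}}\sign(m_{k,i}),
\qquad D_{k,i}:=\sqrt{v_{k-1,i}}+\varepsilon.\label{eq:x}
\end{align}

\paragraph{Hyperparameters.}
For an arbitrary $\eta>0$, the schedules are
\begin{equation}\label{eq:schedule}
\eta_k=\frac{\eta}{(k+2)^{3/4}},\qquad \beta_{1,k}=1-\frac1{\sqrt{k+1}}.
\end{equation}

\section{Analysis}

Let $f$ be smooth and bounded below, with bounded true gradients along the iterates. Let the stochastic gradients be unbiased, with bounded variance. Appendix~\ref{app:proof} states these assumptions precisely and contains the whole proof.

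\paragraph{Main result.}
For every $K\ge2$, the iteration \eqref{eq:m}--\eqref{eq:schedule} satisfies
\[
\min_{0\le k<K}\E\|\nabla f(x_k)\|^2=\mathcal O\Bigl(\frac{\log K}{K^{1/4}}\Bigr).
\]

\paragraph{Proof sketch.}
In a coordinate with true gradient $h$ and denominator $D$, a step gains at least $\eta_kh^2/D$ on average, minus a penalty for the momentum error. Adding the squared momentum error to the objective cancels the penalty. Adding a multiple of $\eta_kh^2D$ deals with large denominators: a large $D$ tends to shrink, so this term falls even when the objective barely moves. For a suitable constant $c>0$, the combined gain is
\[
\eta_kh^2\Bigl(\frac1D+c^2D-c\Bigr)\ \ge\ c\,\eta_kh^2\qquad\text{for every }D>0.
\]
All remaining terms are $\mathcal O(1/k)$. They sum to $\mathcal O(\log K)$, while $\sum_{k<K}\eta_k$ is of order $K^{1/4}$.

\paragraph{Discussion.}
If the bound $\tilde G$ of the original argument is granted, the first two terms of the potential already prove the result (Remark~\ref{rem:bounded}). Doing without $\tilde G$ costs one more inequality. The final bound depends linearly on $d$, where the original computation gives $d^{3/2}$.

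\section{Limitations and Discussion}

Like the original theorem, ours has no weight decay and uses the delayed estimate $v_{k-1}$. The pseudocode in \citet{kegreisz2025} divides by the current, bias-corrected estimate instead. That variant has the same rate when the stochastic gradients are bounded (Remark~\ref{rem:bounded}), but not under bounded variance alone (Appendix~\ref{app:additional}). Our constants deteriorate as $\varepsilon\to0$ or $\beta_2\to1$, and we make no claim that the rate is optimal.

\section{Conclusion}

The convergence of Ano follows from a potential that records the objective, the momentum error and the denominator-weighted squared gradient. The argument needs only that $v_k$ is nonnegative and at most $\beta_2v_{k-1}+(1-\beta_2)g_k^2$. It therefore also applies when \eqref{eq:v} is replaced by an ordinary exponential average.

\appendix

\section{Convergence Proof for Ano}
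\label{app:proof}

\subsection{Standing assumptions}

Let $\mathcal F_k$ be the history up to and including $g_k$, and abbreviate $\E[\,\cdot\mid\mathcal F_k]$ to $\E_k$. Both $x_k$ and $D_k$ are $\mathcal F_{k-1}$-measurable. Norms are Euclidean, and $h_k:=\nabla f(x_k)$. The last three assumptions hold almost surely, for all $k\ge1$ and all $i$.

\begin{assumption}[Smoothness]\label{ass:first}
$f:\R^d\to\R$ has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}[Lower boundedness]
$f\ge f^\star$ for some real $f^\star$.
\end{assumption}
\begin{assumption}[Bounded true gradients]\label{ass:G}
$|h_{k,i}|\le G$.
\end{assumption}
\begin{assumption}[Unbiasedness]
$\E_{k-1}g_{k,i}=h_{k,i}$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{ass:last}
$\E_{k-1}(g_{k,i}-h_{k,i})^2\le\sigma^2$.
\end{assumption}

\subsection{Preliminary lemma}

Write $u_{k,i}:=|g_{k,i}|/D_{k,i}$ and $\delta_k:=h_{k+1}-h_k$, and set
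\[
M:=\sqrt{G^2+\sigma^2}+\varepsilon,\qquad U:=dM^2/\varepsilon^2,\qquad \rho:=\sqrt{\beta_2}.
\]

\begin{lemma}[Moment bounds]\label{lem:moments}
The iteration is well defined, and for all $k\ge1$ and all $i$,
\[
\E D_{k,i}^2\le M^2,\qquad
\E_{k-1}D_{k+1,i}\le\rho D_{k,i}+M,\qquad
\E\|u_k\|^2\le U,\qquad
\E\|\delta_k\|^2\le L^2U\eta_k^2.
\]
\end{lemma}

\begin{proof}
Rule \eqref{eq:v} subtracts only when $g_{k,i}^2<v_{k-1,i}$, and then leaves at least $(2\beta_2-1)v_{k-1,i}\ge0$. Hence
\begin{equation}\label{eq:ema}
0\le v_{k,i}\le\beta_2v_{k-1,i}+(1-\beta_2)g_{k,i}^2.
\end{equation}
The assumptions give $\E_{k-1}g_{k,i}^2\le(M-\varepsilon)^2$. So $\E v_{k,i}\le(M-\varepsilon)^2$ for all $k\ge0$, and the first bound is the triangle inequality in $L^2$. Taking square roots in \eqref{eq:ema} gives $D_{k+1,i}\le\rho D_{k,i}+|g_{k,i}|+\varepsilon$, and hence the second bound. The third follows from $D_{k,i}\ge\varepsilon$, and the fourth from $\|\delta_k\|\le L\eta_k\|u_k\|$.
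\end{proof}

\subsection{Auxiliary quantities}

Let $e_k:=m_k-h_k$ and $\alpha_k:=1-\beta_{1,k+1}\in(0,1]$. The potential is built from the nonnegative numbers
\[
F_k:=\E f(x_k)-f^\star,\qquad V_k:=\E\|e_k\|^2,\qquad W_k:=\E\sum_ih_{k,i}^2D_{k,i}.
\]
They are finite, because $x_k$, $m_k$ and $D_k$ are square integrable, $h_k$ is bounded, and $f$ grows at most quadratically.

\subsection{Bounds on $F$, $V$ and $W$}

\begin{lemma}[One-step bounds]\label{lem:step}
For every $k\ge1$,
\begin{align}
F_{k+1}-F_k&\le-\eta_k\,\E\sum_i\frac{h_{k,i}^2}{D_{k,i}}+\alpha_kV_k+\frac{U\eta_k^2}{\alpha_k}+\frac{LU\eta_k^2}2,\label{eq:F}\\
V_{k+1}-V_k&\le-\alpha_kV_k+\frac{L^2U\eta_k^2}{\alpha_k}+d\sigma^2\alpha_k^2,\label{eq:V}\\
W_{k+1}-W_k&\le-(1-\rho)W_k+M\,\E\|h_k\|^2+\frac{M^2LU\eta_k}2.\label{eq:W}
\end{align}
\end{lemma}

\begin{proof}
\emph{Bound on $F$.} All real $h,m$ satisfy $h\sign(m)\ge|m|-|m-h|\ge|h|-2|m-h|$. By smoothness, therefore,
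\[
f(x_{k+1})-f(x_k)\le-\eta_k\sum_i|h_{k,i}|\,u_{k,i}+2\eta_k\|e_k\|\|u_k\|+\frac{L\eta_k^2}2\|u_k\|^2.
\]
The middle term is at most $\alpha_k\|e_k\|^2+\eta_k^2\|u_k\|^2/\alpha_k$. Now take expectations, using $\E\|u_k\|^2\le U$ and Jensen's inequality $\E_{k-1}u_{k,i}\ge|h_{k,i}|/D_{k,i}$.

\medskip\noindent
\emph{Bound on $V$.} By \eqref{eq:m},
\[
e_{k+1}=(1-\alpha_k)(e_k-\delta_k)+\alpha_k(g_{k+1}-h_{k+1}).
\]
The first summand is $\mathcal F_k$-measurable and the second has conditional mean zero, so their mean squares add. The second contributes at most $d\sigma^2\alpha_k^2$. The first is the convex combination of $e_k$ and $-(1-\alpha_k)\delta_k/\alpha_k$ with weights $1-\alpha_k$ and $\alpha_k$. Its squared norm is thus at most $(1-\alpha_k)\|e_k\|^2+\|\delta_k\|^2/\alpha_k$, and Lemma~\ref{lem:moments} bounds $\E\|\delta_k\|^2$.

\medskip\noindent
\emph{Bound on $W$.} Assumption~\ref{ass:G} gives $h_{k+1,i}^2\le h_{k,i}^2+2G|\delta_{k,i}|$. By Cauchy--Schwarz and Lemma~\ref{lem:moments},
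\begin{align*}
W_{k+1}&\le\E\sum_ih_{k,i}^2\,\E_{k-1}D_{k+1,i}+2G\sqrt{\E\|\delta_k\|^2\;\E\|D_{k+1}\|^2}\\
&\le\rho W_k+M\,\E\|h_k\|^2+2G\varepsilon LU\eta_k,
\end{align*}
where we used $\E\|D_{k+1}\|^2\le dM^2=\varepsilon^2U$. Finally, $4G\varepsilon\le(G+\varepsilon)^2\le M^2$.
\end{proof}

\subsection{Main result}

Define
\[
c:=\frac{1-\rho}M,\qquad
\Phi_k:=F_k+V_k+\frac{c\,\eta_k}M\,W_k\ \ge0,\qquad
B:=(1+L)^2U\eta^2+d\sigma^2.
\]
Since $m_0=v_0=0$, we have $V_1\le d(G^2+\sigma^2)$ and $W_1\le dG^2\varepsilon$. Hence $\Phi_1\le f(x_0)-f^\star+d(M^2+\eta\varepsilon)$.

\begin{theorem}[Convergence rate of Ano]\label{thm:main}
Under Assumptions~\ref{ass:first}--\ref{ass:last}, the iteration \eqref{eq:m}--\eqref{eq:schedule} satisfies, for every $K\ge2$,
\[
\min_{0\le k<K}\E\|\nabla f(x_k)\|^2\le\frac{3(\Phi_1+B\log K)}{c\,\eta\,K^{1/4}}
=\mathcal O\Bigl(\frac{\log K}{K^{1/4}}\Bigr).
\]
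\end{theorem}

\begin{proof}
Add \eqref{eq:F}, \eqref{eq:V} and $c\eta_k/M$ times \eqref{eq:W}. The terms $\alpha_kV_k$ cancel. Using $\eta_{k+1}\le\eta_k$ on the left, and $cM\le1$ and $\alpha_k\le1$ on the right, we obtain
\[
\Phi_{k+1}-\Phi_k\le-\eta_k\,\E\sum_ih_{k,i}^2\Bigl(\frac1{D_{k,i}}+c^2D_{k,i}-c\Bigr)
+(1+L)^2U\frac{\eta_k^2}{\alpha_k}+d\sigma^2\alpha_k^2.
\]
Since $1/D+c^2D\ge2c$ for every $D>0$,
\begin{equation}\label{eq:key}
c\,\eta_k\,\E\|h_k\|^2\le\Phi_k-\Phi_{k+1}+(1+L)^2U\frac{\eta_k^2}{\alpha_k}+d\sigma^2\alpha_k^2.
\end{equation}
Under \eqref{eq:schedule} we have $\alpha_k=(k+2)^{-1/2}$, so the last two terms total $B/(k+2)$. Summing over $1\le k<K$ gives
\[
c\sum_{k=1}^{K-1}\eta_k\,\E\|h_k\|^2\le\Phi_1+B\log K.
\]
The claim follows because $\sum_{k=1}^{K-1}\eta_k\ge\eta(K-1)(K+1)^{-3/4}\ge\eta K^{1/4}/3$.
\end{proof}

\begin{remark}[On the schedules]
Inequality \eqref{eq:key} holds for all deterministic schedules with $\eta_k>0$ nonincreasing and $\beta_{1,k}\in[0,1)$. The main text of \citet{kegreisz2025} uses $\eta_k=\eta k^{-3/4}$ and $\beta_{1,k}=1-k^{-1/2}$. The error terms are then again $\mathcal O(1/k)$, and the rate is the same.
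\end{remark}

\begin{remark}[On bounded stochastic gradients]\label{rem:bounded}
If $|g_{k,i}|\le\tilde G$ almost surely, then \eqref{eq:ema} gives $v_{k,i}\le(1-\beta_2^k)\tilde G^2$, so every denominator lies in $[\varepsilon,\tilde G+\varepsilon]$. In the bound on $F$ we may then use $\E_{k-1}u_{k,i}\ge|h_{k,i}|/(\tilde G+\varepsilon)$. Adding \eqref{eq:V} gives \eqref{eq:key} at once, with $\Phi_k=F_k+V_k$ and $c=1/(\tilde G+\varepsilon)$. This reasoning uses only the range of the denominators, so it also covers the variant in Appendix~\ref{app:additional}.
\end{remark}

\section{Additional Results}
\label{app:additional}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows why the delay in \eqref{eq:x} belongs in the statement. The mechanism is that a denominator containing the current sample suppresses rare large gradients, as in the examples of \citet{reddi2018} for Adam.

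\begin{proposition}[The undelayed variant can be slower]
Replace $D_{k,i}$ in \eqref{eq:x} by $\sqrt{v_{k,i}/(1-\beta_2^k)}+\varepsilon$. There is a one-dimensional problem satisfying Assumptions~\ref{ass:first}--\ref{ass:last} on which $\min_{0\le k<K}\E f'(x_k)^2=\Omega(K^{-1/5})$.
\end{proposition}

\begin{proof}
Take $f(x)=-\arctan x$ and $x_0=0$, and write $q_k=1+x_k^2$. Given the past, let $g_k=-q_k$ with probability $q_k^{-2}$, and let $g_k=0$ otherwise. Then $\E_{k-1}g_k=f'(x_k)$ and $\E_{k-1}g_k^2=1$, so the assumptions hold with $L=G=\sigma=1$.

Since $m_k\le0$, both $x_k\ge0$ and $q_k$ are nondecreasing, and \eqref{eq:ema} gives $v_{k-1}<q_k^2$. Whenever $g_k\ne0$, it follows that $v_k\ge(1-\beta_2)g_k^2$, so the step has length at most $b\eta_k$, where $b=(1-\beta_2)^{-1/2}$. When $g_k=0$ the iterate does not move. Using $(x+a)^2\le(1+x^2)(1+a^2)$, we get
\[
\E_{k-1}\bigl[x_{k+1}^5-x_k^5\bigr]\le\frac{5b\eta_k(x_k+b\eta)^4}{(1+x_k^2)^2}\le5b(1+b^2\eta^2)^2\,\eta_k.
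\]
Summing gives $\E x_k^5\le RK^{1/4}$ for all $k<K$, where $R=20b\eta(1+b^2\eta^2)^2$. By Markov's inequality, $x_k\le(2R)^{1/5}K^{1/20}$ with probability at least $\frac12$. Hence
\[
\E f'(x_k)^2=\E(1+x_k^2)^{-2}\ge\tfrac12\bigl(1+(2R)^{2/5}\bigr)^{-2}K^{-1/5}.\qedhere
\]
\end{proof}

\end{document}
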